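\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsfonts}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\lr}{{\mathcal L}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\cv}{{\mathcal V}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\cb}{{\mathcal B}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\gr}{{\mathcal G}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frc}{{\mathfrak C}}
\newcommand{\frf}{{\mathfrak F}}
\newcommand{\uu}{{\mathcal U}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\ee}{{\mathbb E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
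\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Quantum Capacity of Compound Channels without Dimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the quantum capacity of an arbitrary set of memoryless channels between separable Hilbert spaces, with or without a mean energy constraint on the sender. No compactness or output energy assumption is made. The regularized max-min coherent information is the capacity with informed decoder. For uninformed users the infimum has to run over averages of tensor powers. In contrast to the finite-dimensional case the two capacities can differ: for certain sets with qubit input they are $1$ and $0$. We prove that they coincide for every convex set, and that with shared randomness a jammer using entangled states is no stronger than a memoryless one. For finite input dimension we also show that the max-min formula gives the uninformed capacity of every set, once the set is completed by certain limit channels. The main tool is a de Finetti type inequality for coherent information that does not depend on the dimensions of output and jammer. All formulas are multi-letter, and the inequality comes without an explicit rate of convergence.
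\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}
By the theorem of Lloyd, Shor, and Devetak \cite{lsd}, the quantum capacity of a known memoryless channel is its regularized coherent information. If the users know only a set $\fri$ containing the channel, one code must serve the whole set. Bjelakovi\'c, Boche, and N\"otzel \cite{bbn08} solved this compound problem for finite sets of finite-dimensional channels. They found that
\begin{equation}\label{eq:chain}
Q(\fri)=Q_{ID}(\fri)\le Q_{IE}(\fri),
\end{equation}
where the subscripts mean that the decoder or the encoder is told the channel. They left open the case of uninformed users and infinitely many channels, and settled it in \cite{bbn09} for fixed finite input and output dimensions.

Those dimensions enter the proofs through nets in the set of channels, through typical subspaces, and through channel estimation. For an optical link, however, a bound on the output dimension or energy is itself a piece of channel knowledge. Without it there are in general no finite nets, and no number of test signals estimates the channel uniformly well. This paper asks what the capacity is in that situation, and how much of (\ref{eq:chain}) remains true.

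All Hilbert spaces are separable, and all capacities require the worst-case error to tend to zero. The sender may be subject to a mean energy constraint. Our results are the following.
\begin{enumerate}
\item For every set $\fri$ of channels,
\begin{eqnarray*}
Q_{ID}(\fri)&=&\sup_{k}\frac1k\sup_{\rho}\ \inf_{\cn\in\fri}I_c(\rho,\cn^{\otimes k}),\\
Q(\fri)&=&\sup_{k}\frac1k\sup_{\rho}\ \inf_{\cm\in\conv\{\cn^{\otimes k}:\,\cn\in\fri\}}I_c(\rho,\cm),
\end{eqnarray*}
where $\rho$ runs through the admissible states of finite rank on $k$ inputs (Theorem \ref{thm:capacity}). Both relations in (\ref{eq:chain}) can fail. For a family of examples with qubit input, $Q_{ID}=1$, while $Q=Q_{IE}$ is $1$ or $0$ according to whether a Vapnik-Chervonenkis dimension is finite or infinite (Theorem \ref{thm:vc}).
\item For every \emph{convex} set, $Q(\fri)=Q_{ID}(\fri)$. If the channel is controlled by a jammer and the users share randomness, arbitrary entangled jamming states give the same capacity as identical product states disclosed to the decoder (Theorem \ref{thm:convex}).
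\item If the input dimension is finite, every set $\fri$ has a canonical compact completion $\hat\fri$, consisting of channels with $C^*$-algebraic output, such that $Q(\fri)$ is the first of the two formulas evaluated on $\hat\fri$ (Theorem \ref{thm:completion}). In this sense the receiver's ignorance amounts to adding memoryless channels to the set.
\end{enumerate}
The main difficulty lies in the second result. Quantum capacity requires inputs entangled over $k$ uses, and $\{\cn^{\otimes k}:\cn\in\fri\}$ need not be convex even if $\fri$ is. In large dimension an average of tensor powers can stay far from every tensor power after many test signals have been observed. Likewise, the de Finetti theorem in trace norm is false without a dimension bound \cite{ckmr}. Theorem \ref{thm:definetti} shows that the one inequality needed for coding holds nevertheless.

\subsection{Related Work}
The classical compound coding theorem is due to Blackwell, Breiman, and Thomasian and to Wolfowitz \cite{bbt}. Kesten \cite{kesten} showed that its formula can fail for infinite output alphabets. The use of averages of product channels in that setting belongs to the same classical line of work \cite{kesten,ahlswede}, and our first result is its quantum counterpart. Classical jamming with general alphabets was treated by Csisz\'ar \cite{csiszar}. There the capacity is single-letter, so the difficulty described above does not arise.

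For finite-dimensional systems, the random code capacity under jamming was found in \cite{abbn} for classical jammers and in \cite{bdnw} for quantum jammers. A minimax argument that removes the dimension of the jammer for classical messages is given in \cite{cyb}. Recent constructions of universal quantum protocols include \cite{rizzo,wmt}. In infinite dimension, Wilde and Qi \cite{wq} treat the quantum capacity of one known channel, and \cite{cnr} treats classical messages over compound channels, both under regularity assumptions. We know of no earlier coding theorem for quantum information over general infinite-dimensional compound channels. A computable formula cannot be expected, since the capacity of a single finite-dimensional channel is already uncomputable \cite{xiao}.

Several ingredients are borrowed. Lemma \ref{lem:metric} combines pinching with a rounded spectrum \cite{th} and the variational form of measured relative entropy \cite{bft}. The passage from a minimax observable to a martingale test follows \cite{bhlp}. Theorem \ref{thm:oneshot} is a second moment calculation for a decoder of square-root type, in the spirit of \cite{klesse,bdl}; related decoders and the use of universal tests appear in \cite{rizzo,wmt}. Bounded optimizers in variational formulas for relative entropy were used in \cite{bff}. Splitting an entropy into two semicontinuous parts, as in Lemma \ref{lem:split}, is a device familiar from \cite{hs}. The finite-dimensional theorem of \cite{bbn09} supplies our outer code.

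\subsection{Outline}
Section \ref{sec:codes} defines codes and capacities. Section \ref{sec:oneshot} constructs a decoder from a single test, with no reference to the output dimension. Section \ref{sec:coding} proves the coding theorem and gives the examples. Section \ref{sec:limits} introduces limit channels and proves the de Finetti inequality, which is applied in Section \ref{sec:convex}.

\subsection{Notation and Conventions}
We write $\cs(\hr)$ for the density operators on $\hr$ and $\mathcal C(\hr,\kr)$ for the channels from $\hr$ to $\kr$. Convex hulls consist of finite averages. Logarithms are binary, $\pi$ denotes a maximally mixed state, and a unit vector also stands for its projection. Entanglement fidelity is denoted by $F_e$.

Reference systems $R,R',R_0$ are finite-dimensional. For a state $\omega$ on $R\otimes\kr$ put
\[S(R|\kr)_\omega:=\log\dim R-D(\omega\|\pi_R\otimes\omega_\kr).\]
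For $\rho$ of finite rank with purification $\psi\in R\otimes\hr$, the coherent information $I_c(\rho,\cn)$ is $-S(R|\kr)$ in the state $(\id\otimes\cn)(\psi)$. It does not depend on the purification and is at most $S(\rho)$. We use the following standard facts \cite{op,hs,winter}.
\begin{enumerate}
\item[(S1)] $S(R|\kr)$ is concave in $\omega$ and bounded in modulus by $\log\dim R$. It does not decrease under channels on $\kr$. If $\kr$ contains a classical variable, it is the average over the values of that variable.
\item[(S2)] $S(RR'|\kr)=S(R'|\kr)+S(R|R'\kr)$. Hence $S(RR'|\kr\kr')\le S(R|\kr)+S(R'|\kr')$.
\item[(S3)] $S(R|\kr)$ is additive on product states. It is uniformly continuous in trace norm, with a modulus depending only on $\dim R$.
\item[(S4)] (Fano inequality.) If $\dim R=\kappa$ and a channel on $\kr$ turns $\omega$ into a state with overlap $F$ with a maximally entangled vector of rank $\kappa$, then $-S(R|\kr)\ge(2F-1)\log\kappa-1$.
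\end{enumerate}
If $\hr$ is finite-dimensional, $\phi\in R_0\otimes\hr$ is a fixed maximally entangled vector and $J_\cn:=(\id\otimes\cn)(\phi)$ is the Choi state.

\section{\label{sec:codes}Codes and Capacity}
Fix a positive self-adjoint operator $h$ on $\hr$ and a number $E$ larger than the bottom of its spectrum. The cost of $\rho\in\cs(\hr^{\otimes l})$ is $e(\rho):=\frac1l\sum_i\tr(\rho_ih)\in[0,\infty]$, where the $\rho_i$ are the marginals. Let $\cs_l$ be the set of states of finite rank on $\hr^{\otimes l}$ with $e(\rho)<E$. The choice $h=0$ gives the unconstrained problem.

Let $\fri\subset\mathcal C(\hr,\kr)$ be nonempty. As in \cite{bbn09}, an $(l,\kappa)$-\emph{code} consists of an encoder $\cp\in\mathcal C(\cc^\kappa,\hr^{\otimes l})$ and a recovery operation $\crr\in\mathcal C(\kr^{\otimes l},\cc^\kappa)$. A rate $x\ge0$ is achievable if there are $(l,\kappa_l)$-codes with
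\begin{enumerate}
\item $\liminf_{l}\frac1l\log\kappa_l\ge x$,
\item $\lim_{l}\inf_{\cn\in\fri}F_e(\pi,\crr^l\circ\cn^{\otimes l}\circ\cp^l)=1$, and
\item $\limsup_l e(\cp^l(\pi))<E$.
\end{enumerate}
The capacity $Q(\fri)$ is the supremum of the achievable rates. Letting $\crr^l$ depend on $\cn$ defines $Q_{ID}(\fri)$. For $h=0$, letting only $\cp^l$ depend on $\cn$ defines $Q_{IE}(\fri)$.

A \emph{jammed channel} is a map $\cv\in\mathcal C(\hr\otimes\lr,\kr)$. For $\sigma\in\cs(\lr^{\otimes l})$ we write $\cv_\sigma:=\cv^{\otimes l}(\,\cdot\,\otimes\sigma)$, and we put $\fri_\cv:=\{\cv_\tau:\tau\in\cs(\lr)\}$. A \emph{random code} is a probability distribution on finitely many $(l,\kappa)$-codes. The capacity $Q_r(\cv)$ is defined as above, with fidelity and cost averaged over a random code and with the infimum taken over all $\cv_\sigma$, $\sigma\in\cs(\lr^{\otimes l})$. Thus the jammer does not know which code was drawn.

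Averaged channels are a special case. If $\cv$ measures an index $i$ on $\lr$ and applies $\cn_i$, then
\begin{equation}\label{eq:avjam}
\sum_i\lambda_i\cn_i^{\otimes l}=\cv_\sigma\quad\text{for}\quad\sigma=\sum_i\lambda_i|i\rangle\langle i|^{\otimes l},\qquad\text{and}\qquad\fri_\cv=\conv\{\cn_i\}.
\end{equation}
With $\fri^{\otimes k}:=\{\cn^{\otimes k}:\cn\in\fri\}$ we abbreviate
\[
I_\infty(\fri):=\sup_k\frac1k\sup_{\rho\in\cs_k}\inf_{\cm\in\fri^{\otimes k}}I_c(\rho,\cm),\qquad
\bar I_\infty(\fri):=\sup_k\frac1k\sup_{\rho\in\cs_k}\inf_{\cm\in\conv\fri^{\otimes k}}I_c(\rho,\cm).
\]
Both numbers are nonnegative, as pure inputs show. We will use the following consequence of \cite[Theorem 1]{bbn09}.
\begin{theorem}[Bjelakovi\'c, Boche, N\"otzel]\label{thm:bbn}
For any set $\fri$ of channels between two fixed finite-dimensional spaces, the unconstrained capacity satisfies $Q(\fri)\ge\inf_{\cn\in\fri}I_c(\pi,\cn)$.
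\end{theorem}

\section{\label{sec:oneshot}One-Shot Coding Result}
The first lemma replaces typical projections. It provides one bounded observable that certifies the conditional entropy throughout a convex set.
\begin{lemma}\label{lem:metric}
Let $r=\dim R$, and let $\frc\subset\cs(R\otimes\kr)$ be a convex set on which $-S(R|\kr)\ge c$. There is an operator $T$ with
\begin{equation}\label{eq:T}
(2r)^{-1}\idn\le T\le r\idn,\qquad\tr_RT\le\idn,
\end{equation}
such that $\tr(\omega\log T)\ge c-\log\log(12r)-5$ for all $\omega\in\frc$.
\end{lemma}
\emph{Proof.} We use the inequality $a\le r\,\idn_R\otimes\tr_Ra$, valid for all $a\ge0$.

Consider first one state $\omega$ and $\dim\kr<\infty$. Let $q_j$ be the spectral projection of $\omega_\kr$ for $(2^{-j-1},2^{-j}]$, and put $\nu:=\sum_j2^{-j}q_j$. Then $\omega_\kr\le\nu\le2\omega_\kr$. Set
\[\omega':=\sum_jq_j\omega q_j,\qquad T_0:=\sum_j2^jq_j\omega q_j.\]
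We have $\tr_RT_0\le\idn$. With logarithms taken on supports,
\begin{equation}\label{eq:T0}
\tr(\omega\log T_0)=-S(\omega')-\tr(\omega_\kr\log\nu)\ge S(\omega_\kr)-S(\omega')-1.
\end{equation}
Diagonalize $\omega=\sum_i\lambda_i|i\rangle\langle i|$ with $\lambda_i>0$. The state $\omega'$ is a mixture of pure states with weights $p(i,j)=\lambda_i\langle i|q_j|i\rangle$. Let $Y:=j+\log\lambda_i$. Since $i$ and $\lfloor Y\rfloor$ determine $j$,
\[S(\omega')\le H(p)\le S(\omega)+H(\lfloor Y\rfloor).\]
From $\lambda_i|i\rangle\langle i|\le r\,\idn\otimes\nu$ we get $\lambda_i\langle i|\nu^{-1}|i\rangle\le r$, and so $\ee\,2^Y\le r$. Also $\ee\,2^{-Y}\le r\tr\nu\le2r$. Jensen's inequality gives $\ee|Y|\le\log(3r)$. An integer random variable with mean modulus $a$ has entropy at most $\log(1+a)+5/2$, by comparison with the geometric distribution. Therefore $H(\lfloor Y\rfloor)\le\log\log(12r)+5/2$. The operator $T:=(T_0+\idn/r)/2$ satisfies (\ref{eq:T}), and (\ref{eq:T0}) yields
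\[\tr(\omega\log T)\ge-S(R|\kr)_\omega-\log\log(12r)-9/2.\]

If $\dim\kr=\infty$, then by (S3) some truncation channel $\Lambda$ with finite-dimensional output raises the conditional entropy by at most $1/2$. Take $T$ for the truncated state and pass to $(\id\otimes\Lambda^*)(T)$. This preserves (\ref{eq:T}), and the operator Jensen inequality gives $\log(\id\otimes\Lambda^*)(T)\ge(\id\otimes\Lambda^*)(\log T)$. So the lemma holds for each single $\omega$.

The operators satisfying (\ref{eq:T}) form a convex set that is compact in the weak operator topology. On it, $T\mapsto\tr(\omega\log T)$ is concave and strongly continuous, hence weakly upper semicontinuous. It is affine in $\omega$. The minimax theorem \cite{fan} now provides one $T$ for all of $\frc$.
\done

The next theorem converts a test into recovery operations. They work for every channel whose Choi state passes the test.
\begin{theorem}\label{thm:oneshot}
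Let $\gr$ and $R$ have finite dimension $g\ge2$, and let $1\le\kappa\le g$. There are finitely many $\kappa$-dimensional subspaces $\fr_s\subset\gr$ and probabilities $p_s$ with the following property. For every projection $P$ on $R\otimes\kr$ with $\tr_RP\le\lambda\idn$ there are $\crr_s\in\mathcal C(\kr,\fr_s)$ such that
\[\sum_sp_sF_e(\pi_{\fr_s},\crr_s\circ\cm)\ge1-4\sqrt\eps-\kappa\lambda\]
for all $\cm\in\mathcal C(\gr,\kr)$ with $\tr(PJ_\cm)\ge1-\eps$.
\end{theorem}
\emph{Proof.} Let $\fr$ be a Haar random subspace of dimension $\kappa$, and let $q$ project onto the conjugate subspace of $R$. Then $\ee\,q=(\kappa/g)\idn$ and $\ee\,q\otimes q=\alpha\idn+\beta W$, where $W$ is the flip and
\[\alpha=\frac{\kappa^2g-\kappa}{g(g^2-1)}\le\frac{\kappa^2}{g^2},\qquad\beta=\frac{\kappa g-\kappa^2}{g(g^2-1)}\le\frac{\kappa}{g^2}.\]
By Carath\'eodory's theorem a finite ensemble $(p_s,\fr_s)$ has the same two moments. From now on $\ee$ refers to it.

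Put
\[X:=\sqrt{g/\kappa}\;qP,\qquad B:=\kappa\tr_R(XX^*),\qquad A:=2(\idn+B)^{-1}.\]
The operators $A,B$ act on $\kr$. Functional calculus gives $ABA\le\idn$ and $A\ge(3\cdot\idn-B)/2$. Thus $\tr_R(AXX^*A)\le\idn/\kappa$, and we can add a positive operator on $qR\otimes\kr$ to make this partial trace equal to $\idn/\kappa$. By the Choi correspondence the sum is $(\id\otimes\crr^*)(\phi_\fr)$ for some $\crr\in\mathcal C(\kr,\fr)$, where $\phi_\fr$ is the maximally entangled vector in $qR\otimes\fr$. In particular $\|X^*A\|\le1$.

Let $\xi$ purify $J_\cm$, and put $w:=\|P\xi\|^2\ge1-\eps$. The vector $\xi_\fr:=\sqrt{g/\kappa}\,q\xi$ purifies $(\id\otimes\cm)(\phi_\fr)$. Hence $F:=F_e(\pi_\fr,\crr\circ\cm)$ satisfies
\begin{eqnarray*}
\sqrt F\ \ge\ \|X^*A\xi_\fr\|&\ge&\langle X\xi,AX\xi\rangle-\|\xi_\fr-X\xi\|\\
&\ge&\tfrac32\|X\xi\|^2-\tfrac12\langle X\xi,BX\xi\rangle-\|\xi_\fr-X\xi\|.
\end{eqnarray*}
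The first moment gives $\ee\|X\xi\|^2=w$ and $\ee\|\xi_\fr-X\xi\|^2=1-w$. The second gives
\[\ee\langle X\xi,BX\xi\rangle=\frac{g^2}{\kappa}\ee\langle P\xi,(q\otimes\tr_R(qP))P\xi\rangle=\frac{g^2}{\kappa}\langle P\xi,(\alpha\,\idn\otimes\tr_RP+\beta P)P\xi\rangle\le(\kappa\lambda+1)w.\]
So $\ee\sqrt F\ge w-\kappa\lambda/2-\sqrt{1-w}\ge1-2\sqrt\eps-\kappa\lambda/2$. Finally $F\ge2\sqrt F-1$.
\done

\section{\label{sec:coding}The Coding Theorem: Arbitrary Sets of Channels}
\subsection{Random Codes}
Let $\frc$ be a convex set of states on $R\otimes\kr'$. Call a state on $(R\otimes\kr')^{\otimes n}$ \emph{$\frc$-consistent} if the state of each of the $n$ pairs, conditioned on any measurement event of positive probability on the other pairs, lies in $\frc$. Products of members of $\frc$ are consistent. The consistent states form a convex set. Conditioning some of the pairs on an event on the others preserves consistency.

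\begin{lemma}\label{lem:random}
Let $\rho\in\cs_k$ have rank $r$ and purification $\psi\in R\otimes\hr^{\otimes k}$ with $\dim R=r$. Let $0<3\delta<c\le S(\rho)$. There are $m\in\nn$, $E'<E$, numbers $\eps_n\to0$ and, for all large multiples $n$ of $m$, a finite ensemble $(p_s,\fr_s)$ of subspaces of $\hr^{\otimes kn}$ with the following properties.
\begin{enumerate}
\item $\dim\fr_s=\lfloor2^{n(c-3\delta)}\rfloor$, and every state supported on $\fr_s$ has cost at most $E'$.
\item For every $\kr$ and every convex $\frc\subset\cs(R\otimes\kr^{\otimes k})$ on which $-S(R|\kr^{\otimes k})\ge c$, there are recovery operations $\crr_s$ such that
\[\sum_sp_sF_e(\pi_{\fr_s},\crr_s\circ\cm)\ge1-\eps_n\]
for all $\cm\in\mathcal C(\hr^{\otimes kn},\kr^{\otimes kn})$ for which $\Omega:=(\id\otimes\cm)(\psi^{\otimes n})$ is $\frc$-consistent.
\end{enumerate}
\end{lemma}
\emph{Proof.} 1) \emph{A test.} Choose $m$ with $\log\log(12r^m)+5\le m\delta/2$. By (S2), every consistent state of $m$ pairs has conditional entropy at most $-mc$. Lemma \ref{lem:metric} gives an operator $T$ on $m$ pairs such that $\log T$ has expectation at least $m(c-\delta/2)$ in all these states.

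For $n=mt$ let $P_0$ be the spectral projection of $T^{\otimes t}$ for $[2^{n(c-\delta)},\infty)$. Since $P_0\le2^{-n(c-\delta)}T^{\otimes t}$,
\[\tr_{R^{\otimes n}}P_0\le2^{-n(c-\delta)}\idn.\]
Measure $\log T$ on each of the $t$ groups of a consistent state $\Omega$. The outcomes have modulus at most $\log(2r^m)$, and each has conditional mean at least $m(c-\delta/2)$ given the earlier ones. The Azuma-Hoeffding inequality gives $\tr(\Omega P_0)\ge1-2^{-\gamma n}$, with $\gamma>0$ depending only on $r$ and $\delta$.

2) \emph{An input subspace.} In the eigenbasis of $\rho^{\otimes n}$, take the span of a type class whose type differs from the nonzero spectrum of $\rho$ by at most $1/n$ in each entry. Its probability under $\rho^{\otimes n}$ is at least $1/\mathrm{poly}(n)$, and its dimension is at least $2^{nS(\rho)}/\mathrm{poly}(n)$. The cost of its maximally mixed state tends to $e(\rho)$.

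Fix $E'\in(e(\rho),E)$. The cost is a positive quadratic form on this span. Let $\gr$ be spanned by the eigenvectors of that form with eigenvalue at most $E'$. By Markov's inequality, $\gr$ retains a fixed positive fraction of the dimension for large $n$. If $\Pi$ projects onto the conjugate subspace of $R^{\otimes n}$, then
\[\Pi\psi^{\otimes n}=\sqrt v\,\phi_\gr,\qquad v\ge1/\mathrm{poly}(n).\]

3) \emph{The code.} Let $P$ be the spectral projection of $\Pi P_0\Pi$ for $[2^{-n\delta},\infty)$. As $\Pi$ acts on the reference only,
\[\tr_{R^{\otimes n}}P\le2^{n\delta}\tr_{R^{\otimes n}}P_0\le2^{-n(c-2\delta)}\idn.\]
For a purification $\xi$ of $\Omega$,
\[\|(\idn-P)\Pi\xi\|\le\|(\idn-P)\Pi P_0\|+\|(\idn-P_0)\xi\|\le2^{-n\delta/2}+2^{-\gamma n/2}.\]
The vector $\Pi\xi/\sqrt v$ purifies the Choi state of $\cm$ restricted to $\gr$. This state therefore passes $P$ with exponentially small error, uniformly in $\frc$ and $\cm$. Apply Theorem \ref{thm:oneshot} with $\kappa=\lfloor2^{n(c-3\delta)}\rfloor$, for which $\kappa\lambda\le2^{-n\delta}$.
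\done

\subsection{Direct Part and Converse}
\begin{theorem}[Coding Theorem]\label{thm:capacity}
For every nonempty $\fri\subset\mathcal C(\hr,\kr)$,
\[Q(\fri)=\bar I_\infty(\fri)\qquad\text{and}\qquad Q_{ID}(\fri)=I_\infty(\fri).\]
Neither capacity increases if random codes are allowed.
\end{theorem}
\emph{Proof.} \emph{Direct part.} Let $\rho\in\cs_k$ and suppose that $I_c(\rho,\cm)\ge c>0$ on $\conv\fri^{\otimes k}$. Apply Lemma \ref{lem:random} with a small $\delta$ and
\[\frc:=\{(\id\otimes\cm)(\psi):\cm\in\conv\fri^{\otimes k}\}.\]
Its conclusion covers all $\cn^{\otimes kn}$ with $\cn\in\fri$. Fix a large $n$ with $\eps_n<\delta$, and let $\kappa=\dim\fr_s$.

There need not be one value of $s$ that is good for all of $\fri$, so we use all values in parallel. Approximate $(p_s)$ by a rational distribution. This gives a list $\fr_1,\ldots,\fr_t$, with repetitions, whose mean fidelity is at least $1-2\delta$ for every $\cn\in\fri$. The channels
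\[\tilde\cn:=\bigotimes_{s=1}^t\big(\crr_s\circ\cn^{\otimes kn}\big)\big|_{\fr_s}\qquad(\cn\in\fri)\]
act on one space of dimension $\kappa^t$. By (S3) and (S4),
\[I_c(\pi,\tilde\cn)\ge t\big((1-4\delta)\log\kappa-1\big).\]
Apply Theorem \ref{thm:bbn} to the set of all channels on this space that obey this bound, and use the resulting codes as outer codes. One use of $\tilde\cn$ takes $tkn$ uses of $\cn$. The cost is at most $E'$, because each inner block is supported on some $\fr_s$. Leftover channel uses, of which there are fewer than $tkn$, are filled with a fixed state of finite cost. Letting $n\to\infty$ and then $\delta\to0$ gives $Q(\fri)\ge c/k$.

For an informed decoder, assume only $I_c(\rho,\cn^{\otimes k})\ge c$ on $\fri$, and take the singletons $\frc=\{(\id\otimes\cn^{\otimes k})(\psi)\}$. The ensemble and the numbers $\eps_n$ of Lemma \ref{lem:random} do not depend on $\frc$. Only the $\crr_s$ now depend on $\cn$, and the same construction gives $Q_{ID}(\fri)\ge c/k$.

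\emph{Converse.} Consider a random $(l,\kappa)$-code of mean cost less than $E$. Apply its encoders to half of a maximally entangled state and decompose the results into pure states. We obtain a countable ensemble with weights $q_x$ and input marginals $\rho_x$ of rank at most $\kappa$, with $\sum_xq_xe(\rho_x)<E$. Suppose that some recovery operations give mean fidelity at least $1-\eps$ on a channel $\cm$ of $l$ uses. Since fidelity is linear, (S4) gives
\begin{equation}\label{eq:fano}
\sum_xq_xI_c(\rho_x,\cm)\ge(1-2\eps)\log\kappa-1.
\end{equation}
The terms are bounded in modulus by $\log\kappa$. We can thus replace $(q_x)$ by a finitely supported rational distribution $(t_x/t)$, keeping the mean cost below $E$ and losing at most $1$ in (\ref{eq:fano}), uniformly in $\cm$. Put $\rho:=\bigotimes_x\rho_x^{\otimes t_x}\in\cs_{lt}$.

If the decoder is uninformed and the code has fidelity at least $1-\eps$ on $\fri$, then (\ref{eq:fano}) holds on all of $\conv\fri^{\otimes l}$. By (S2),
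\[I_c\Big(\rho,\sum_i\lambda_i\cn_i^{\otimes lt}\Big)\ge\sum_xt_x\,I_c\Big(\rho_x,\sum_i\lambda_i\cn_i^{\otimes l}\Big)\ge t\big((1-2\eps)\log\kappa-2\big).\]
Hence $(1-2\eps)\log\kappa\le l\,\bar I_\infty(\fri)+2$. If the decoder is informed, (\ref{eq:fano}) holds on $\fri^{\otimes l}$, and we obtain the same bound with $I_\infty(\fri)$.
\done

\subsection{Channel Knowledge at the Decoder Can Help}
Let $\hr=\cc^2$, $\kr=\cc^2\otimes\ell^2(\nn)$ and $h=0$, and let $Z$ be the Pauli phase flip. For a nonempty class $\frf$ of functions $\nn\to\{0,1\}$, let $\fri_\frf$ consist of the channels
\[\cn_{f,p}(\rho):=\sum_yp(y)\,Z^{f(y)}\rho Z^{f(y)}\otimes|y\rangle\langle y|,\]
where $f\in\frf$ and $p$ is any probability distribution on $\nn$. The Vapnik-Chervonenkis dimension $\mathrm{VC}(\frf)$ is the supremum of the sizes of finite sets on which $\frf$ realizes all binary patterns.
\begin{theorem}\label{thm:vc}
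$Q_{ID}(\fri_\frf)=1$. The capacities $Q(\fri_\frf)$ and $Q_{IE}(\fri_\frf)$ both equal $1$ if $\mathrm{VC}(\frf)<\infty$, and both equal $0$ otherwise.
\end{theorem}
\emph{Proof.} No capacity exceeds $\log\dim\hr=1$, and a decoder who knows $f$ undoes the flip.

Let $\mathrm{VC}(\frf)=v<\infty$. Given the labels $y_1,\ldots,y_k$, a channel $\cm\in\conv\fri_\frf^{\otimes k}$ applies a random pattern of flips. By Sauer's lemma at most $(k+1)^v$ patterns occur. So $I_c(\pi^{\otimes k},\cm)\ge k-v\log(k+1)$, and Theorem \ref{thm:capacity} gives $Q=1$.

Let $\mathrm{VC}(\frf)=\infty$. Fix $\eta>0$ and an $(l,\kappa)$-code with informed encoder and $\kappa\ge2$. Let $p$ be uniform on a set of $m$ points on which all patterns occur, and choose one $f$ for each pattern. The set of encoders is compact. Hence there is $\gamma>0$, independent of $m$, such that at least $\gamma2^m$ of these functions have encoders within diamond distance $\eta$ of one encoder. Draw $f$ uniformly from these functions.

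By Han's inequality, the values of $f$ on $l$ random distinct points have mean entropy at least $l-(l/m)\log(1/\gamma)$. The labels $y_1,\ldots,y_l$ are distinct with probability tending to one as $m\to\infty$. By Pinsker's inequality, the diamond distance between $\ee\,\cn_{f,p}^{\otimes l}$ and complete dephasing with independent labels tends to zero. The latter channel breaks entanglement, so it allows fidelity at most $1/\kappa$. The worst-case fidelity of the code is therefore at most $1/2+\eta$.
\done

\section{\label{sec:limits}Limit Channels and a de Finetti Inequality}
In this section $2\le d:=\dim\hr<\infty$. We recover compactness by allowing the receiver's observables to form any $C^*$-algebra.

\subsection{Channels with $C^*$-Algebraic Output}
For a unital $C^*$-algebra $A$, let $X(A,\hr)$ be the set of unital completely positive maps $\Phi:A\to\cb(\hr)$. It is convex, and compact under pointwise convergence. An ordinary channel is identified with its adjoint on $A=\cb(\kr)$. The map $\Phi\mapsto J_\Phi:=\langle\phi,(\id\otimes\Phi)(\cdot)\phi\rangle$ is an affine homeomorphism onto the states of $\cb(R_0)\otimes A$ with first marginal $\pi$. Tensor products of algebras are minimal. The map $\Phi\mapsto\Phi^{\otimes k}$ is continuous.

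The relative entropy of states $\omega,\chi$ on a unital $C^*$-algebra is given by Kosaki's formula \cite{kosaki}, \cite[Ch.~5]{op}. We use it in the form
\begin{equation}\label{eq:kosaki}
D(\omega\|\chi)=\frac1{\ln2}\int_0^\infty\big(1_{(0,1)}(t)-g(t)\big)\frac{dt}t,\qquad
g(t):=\inf_x\Big[\omega\big((\idn-x)^*(\idn-x)\big)+\frac{\chi(xx^*)}t\Big],
\end{equation}
where $x$ runs through the algebra. It agrees with the usual relative entropy for density operators. It is jointly convex, weak$^*$ lower semicontinuous, and monotone under unital completely positive maps. It splits over direct sums and obeys the chain rule for conditional expectations \cite[Ch.~5]{op}.

Define $S(R|A)$ and $I_c(\rho,\Phi)$ as before. Then (S1), (S2) and (S4) remain valid, and $\Phi\mapsto I_c(\rho,\Phi)$ is bounded, convex and lower semicontinuous. Thus coherent information may drop in a limit. The next two lemmas control the drop.

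Fix a free ultrafilter $\uu$ on $\nn$. For Hilbert spaces $\kr_n$, let $\prod_n\cb(\kr_n)$ be the algebra of bounded sequences $a=(a_n)$.
\begin{lemma}\label{lem:ultra}
Let $\cn_n\in\mathcal C(\hr,\kr_n)$, and define $\Phi(a):=\lim_\uu\cn_n^*(a_n)$ on $A=\prod_n\cb(\kr_n)$. Then $I_c(\pi,\Phi)\ge\lim_\uu I_c(\pi,\cn_n)$.
\end{lemma}
\emph{Proof.} Put $\omega_n:=J_{\cn_n}$ and $\chi_n:=\pi\otimes\cn_n(\pi)$. Let $g_n$ be their function in (\ref{eq:kosaki}), and let $g$ belong to the limit states on $\cb(R_0)\otimes A$. Since $\omega_n\le d^2\chi_n$, we have $\omega_n^{1/2}=\chi_n^{1/2}v_n$ for an operator $v_n$ with $\|v_n\|\le d$. By the Cauchy-Schwarz inequality the weak integral
\[x_n:=\int_0^\infty\exp(-u\chi_n/t)\,\chi_n^{1/2}v_n\omega_n^{1/2}\exp(-u\omega_n)\,du\]
exists and has norm at most $d\sqrt t/2$. Differentiating the integrand shows that $\chi_nx_n/t+x_n\omega_n=\omega_n$. This is the stationarity condition of the convex functional in (\ref{eq:kosaki}), so $x_n$ attains $g_n(t)$. The norm bound does not depend on $n$. Hence $(x_n)\in\cb(R_0)\otimes A$, and $g(t)\le\lim_\uu g_n(t)$.

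The norm bound and the choices $x=0$, $x=\idn$ give $0\le1-g_n(t)\le d\sqrt t$ and $0\le g_n(t)\le1/t$. Each $g_n$ is nonincreasing. The integrals in (\ref{eq:kosaki}) are therefore approximated by the same finite Riemann sums, uniformly in $n$, so $\lim_\uu$ commutes with the integral. It follows that the relative entropy of the limit states is at least $\lim_\uu D(\omega_n\|\chi_n)$.
\done

For the rest of this section fix $\rho\in\cs(\hr^{\otimes k})$ with purification $\psi\in R\otimes\hr^{\otimes k}$. Put $\theta:=d^{-k}$. For $\Psi\in X(A,\hr^{\otimes k})$ define
\[\Gamma(\Psi):=I_c(\pi^{\otimes k},\Psi)-\theta I_c(\rho,\Psi).\]
\begin{lemma}\label{lem:split}
$\Gamma$ is bounded and lower semicontinuous, and $\Gamma(\Psi\circ\Lambda)\le\Gamma(\Psi)$ for every unital completely positive $\Lambda:A'\to A$. Moreover, for $\Phi\in X(A,\hr)$,
\begin{equation}\label{eq:super}
kI_c(\pi,\Phi)-\Gamma(\Phi^{\otimes k})\le\theta I_c(\rho,\Phi^{\otimes k}).
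\end{equation}
\end{lemma}
\emph{Proof.} We have $\theta\rho\le\pi^{\otimes k}$. With a qubit $Y$ and a fixed pure state $\zeta$ on $R$, consider the extension
\[\theta\,|1\rangle\langle1|\otimes\psi+|0\rangle\langle0|\otimes\zeta\otimes(\pi^{\otimes k}-\theta\rho)\]
of $\pi^{\otimes k}$ to $Y\otimes R\otimes\hr^{\otimes k}$. Purify it by a system $R'$ and apply $\Psi$. By (S2),
\[I_c(\pi^{\otimes k},\Psi)=-S(Y|A)-S(R|YA)-S(R'|YRA).\]
By (S1), $-S(R|YA)=\theta I_c(\rho,\Psi)$. Hence $\Gamma(\Psi)=-S(Y|A)-S(R'|YRA)$, and both terms have the asserted properties. Inequality (\ref{eq:super}) restates $I_c(\pi^{\otimes k},\Phi^{\otimes k})\ge kI_c(\pi,\Phi)$, which follows from (S2).
\done

\subsection{Estimation of Limit Channels}
The receiver cannot estimate a channel in norm, but he can estimate finitely many of its expectation values. Let $\mu$ be a Radon probability measure on $X(A,\hr)$, and let $(b_y)$ be a finite POVM in $\cb(R_0)\otimes A$. Draw $\Phi$ from $\mu$ and measure $j$ copies of $J_\Phi$. The result $z=(y_1,\ldots,y_j)$ has conditional probability $q(z|\Phi)=\prod_iJ_\Phi(b_{y_i})$. Put $w_z:=\int q(z|\Phi)d\mu$. For $w_z>0$ define the conditional means
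\begin{equation}\label{eq:posterior}
\Phi_z:=\frac1{w_z}\int q(z|\Phi)\,\Phi\,d\mu,\qquad\Psi_z:=\frac1{w_z}\int q(z|\Phi)\,\Phi^{\otimes k}\,d\mu.
\end{equation}
\begin{lemma}\label{lem:estimate}
Let $A_0\subset A$ be a dense unital $*$-subalgebra and $\eta>0$. There are $j\in\nn$ and a finite POVM in $\cb(R_0)\otimes A_0$ such that
\begin{eqnarray}
\sum_zw_zI_c(\rho,\Psi_z)&\ge&\int I_c(\rho,\Phi^{\otimes k})\,d\mu-\eta,\label{eq:est1}\\
\sum_zw_z\Gamma(\Phi_z^{\otimes k})&\ge&\int\Gamma(\Phi^{\otimes k})\,d\mu-\eta.\label{eq:est2}
\end{eqnarray}
\end{lemma}
\emph{Proof.} The functions $I_c(\rho,\cdot)$ and $\Gamma$ are bounded and lower semicontinuous on the compact space $X(A^{\otimes k},\hr^{\otimes k})$. Their integrals against the image of $\mu$ are therefore suprema of integrals of continuous minorants. By the Stone-Weierstrass theorem we can choose minorants $f_1,f_2$ that lose at most $\eta/2$ and are polynomials in the real and imaginary parts of the entries of $\Psi(a_1\otimes\cdots\otimes a_k)$, with all $a_i$ in a finite set $O\subset A_0$.

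Take self-adjoint contractions $s_1,\ldots,s_N\in\cb(R_0)\otimes A_0$ whose span contains $\cb(R_0)\otimes O$, and use the POVM $(\idn\pm s_i)/(2N)$. By the law of large numbers, the entries of $\Phi(a)$ for $a\in O$, and their $k$-fold products, are mean square limits of functions of $z$ as $j\to\infty$. Conditional expectation is the best mean square approximation, so their conditional means converge to them as well. Hence $f_1(\Psi_z)-f_1(\Phi^{\otimes k})$ and $f_2(\Phi_z^{\otimes k})-f_2(\Phi^{\otimes k})$ tend to zero in mean.
\done

\subsection{The Inequality}
Let $\cv\in\mathcal C(\hr\otimes\lr,\kr)$ and $\sigma\in\cs(\lr^{\otimes(k+m)})$. Feed $\psi$ into the first $k$ uses of $\cv_\sigma$ and a copy of $\phi$ into each of the other $m$ uses. We call the resulting $m$ systems $R_0\otimes\kr$ \emph{pilot pairs}, and put
\[I_c^{(m)}(\rho,\cv_\sigma):=-S\big(R\,\big|\,\kr^{\otimes k}\otimes(R_0\otimes\kr)^{\otimes m}\big).\]
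\begin{theorem}\label{thm:definetti}
For every $\rho\in\cs(\hr^{\otimes k})$ and $\eps>0$ there is $m\in\nn$ such that, for all separable $\lr,\kr$, all $\cv\in\mathcal C(\hr\otimes\lr,\kr)$ and all permutation invariant $\sigma\in\cs(\lr^{\otimes(k+m)})$,
\[I_c^{(m)}(\rho,\cv_\sigma)\ge\inf_{\cn\in\fri_\cv}I_c(\rho,\cn^{\otimes k})-\eps.\]
\end{theorem}
\emph{Proof.} Suppose that for each $n$ there is a counterexample $(\cv_n,\sigma_n)$ with $m=n$ and output space $\kr_n$. Let $c_n$ be the infimum on the right, $c:=\lim_\uu c_n$, and $A:=\prod_n\cb(\kr_n)$. We regard observables in $A^{\otimes i}$ as acting on $\kr_n^{\otimes i}$ through their $n$-th coordinates.

1) \emph{A limiting mixture.} The Choi state of $(\cv_n)_{\sigma_n}$ is permutation invariant. The limits of its marginals along $\uu$ define a symmetric state on the infinite tensor power of $\cb(R_0)\otimes A$. St{\o}rmer's theorem \cite{stormer} says that every symmetric state on the infinite minimal tensor power of a unital $C^*$-algebra has the form $\int J^{\otimes\infty}d\mu(J)$, with a Radon probability measure $\mu$ on the state space. Our state restricts to $\pi^{\otimes\infty}$ on the references. For self-adjoint $a\in\cb(R_0)$, the variable $J(a\otimes\idn)$ thus has mean $\tr(\pi a)$ and variance zero. So $\mu$ is a measure on $X(A,\hr)$.

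Fix $\eta>0$ and take $j$ and the POVM from Lemma \ref{lem:estimate}, with $A_0=A$. For $n\ge j$, measure this POVM on $j$ pilot pairs of the $n$-th counterexample. Let $w_{n,z}$ be the probability of the result $z$. Conditioning on $z$ changes only the jammer's state on the remaining uses. It leaves a channel $\cm_{n,z}$ on the first $k$ uses, and a channel $\cn_{n,z}\in\fri_{\cv_n}$ on the first use. By the definition of $\mu$, we have $w_{n,z}\to w_z$ along $\uu$. For $w_z>0$ we also have
\[\cm_{n,z}\to\Psi_z\ \text{ on }A^{\otimes k},\qquad\cn_{n,z}\to\Phi_z\ \text{ on }A.\]

2) \emph{An upper bound.} By (S1),
\[c_n-\eps>I_c^{(n)}(\rho,(\cv_n)_{\sigma_n})\ge\sum_zw_{n,z}I_c(\rho,\cm_{n,z}).\]
Restriction to $A^{\otimes k}$ does not increase $I_c$. Lower semicontinuity and (\ref{eq:est1}) give
\begin{equation}\label{eq:upper}
c-\eps\ge\sum_zw_zI_c(\rho,\Psi_z)\ge\int I_c(\rho,\Phi^{\otimes k})\,d\mu-\eta.
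\end{equation}

3) \emph{A lower bound.} Since $\cn_{n,z}\in\fri_{\cv_n}$, additivity in (S3) gives
\[\theta c_n\le\theta I_c(\rho,\cn_{n,z}^{\otimes k})=kI_c(\pi,\cn_{n,z})-\Gamma(\cn_{n,z}^{\otimes k}).\]
Pass to the limit, using Lemma \ref{lem:ultra} for the first term and the monotonicity and semicontinuity of $\Gamma$ for the second. This yields
\[\theta c\le kI_c(\pi,\Phi_z)-\Gamma(\Phi_z^{\otimes k}).\]
Now average over $z$. The one-letter function $I_c(\pi,\cdot)$ is convex and lower semicontinuous, so Jensen's inequality gives $\sum_zw_zI_c(\pi,\Phi_z)\le\int I_c(\pi,\Phi)d\mu$. With (\ref{eq:est2}) and (\ref{eq:super}) we obtain
\begin{equation}\label{eq:lower}
\theta c\le\int\big(kI_c(\pi,\Phi)-\Gamma(\Phi^{\otimes k})\big)d\mu+\eta\le\theta\int I_c(\rho,\Phi^{\otimes k})\,d\mu+\eta.
\end{equation}
Together, (\ref{eq:upper}) and (\ref{eq:lower}) give $\eps\le\eta+\eta/\theta$, which is false for small $\eta$.
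\done

\section{\label{sec:convex}Convex Sets, Jammers, and the Completion of a Compound Channel}
In a code the receiver does not hold the references of pilot pairs. The chain rule shows that he does not need them. Let $\dim\hr=d<\infty$, let $\sigma$ be permutation invariant on $L=m+kt$ systems, and let $\sigma'$ be its marginal on $k+m$ systems. For the input $\rho':=\pi^{\otimes m}\otimes\rho^{\otimes t}$, (S1) and (S2) give
\begin{equation}\label{eq:pilots}
I_c(\rho',\cv_\sigma)=-S(R_0^{\otimes m}|\kr^{\otimes L})-S(R^{\otimes t}|R_0^{\otimes m}\kr^{\otimes L})\ge t\,I_c^{(m)}(\rho,\cv_{\sigma'})-m\log d.
\end{equation}
The same $m$ pilots serve all $t$ blocks, so they cost no rate as $t\to\infty$.

\subsection{Convex Sets and Jammers}
\begin{theorem}\label{thm:convex}
Let $\hr,\kr,\lr$ be separable.
\begin{enumerate}
\item For every nonempty $\fri\subset\mathcal C(\hr,\kr)$ we have $Q(\fri)\ge I_\infty(\conv\fri)$. If $\fri$ is convex, then
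\[Q(\fri)=Q_{ID}(\fri)=\sup_k\frac1k\sup_{\rho\in\cs_k}\inf_{\cn\in\fri}I_c(\rho,\cn^{\otimes k}).\]
\item For every $\cv\in\mathcal C(\hr\otimes\lr,\kr)$ we have $Q_r(\cv)=Q(\fri_\cv)=Q_{ID}(\fri_\cv)$.
\end{enumerate}
\end{theorem}
\emph{Proof.} We first reduce to a finite input dimension. Algebraic tensor products of vectors in the domain of $h$ span a form core for the energy of $k$ uses. A purification of $\rho\in\cs_k$ can therefore be approximated, in norm and in energy, by unit vectors in $R\otimes\hr_0^{\otimes k}$, where $\hr_0$ is a finite-dimensional subspace of that domain. By (S3) this changes coherent information by an arbitrarily small amount, uniformly in the channel. So it suffices to consider states $\rho$ supported on some $\hr_0^{\otimes k}$. We restrict all channels to $\hr_0$ and put $d=\dim\hr_0$.

Given $\eps>0$, take $m$ from Theorem \ref{thm:definetti}. For large $t$ the state $\rho'=\pi^{\otimes m}\otimes\rho^{\otimes t}$ lies in $\cs_L$.

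1. Suppose that $I_c(\rho,\cn^{\otimes k})\ge c>\eps$ on $\conv\fri$. By (\ref{eq:avjam}), (\ref{eq:pilots}) and Theorem \ref{thm:definetti},
\[I_c(\rho',\cm)\ge t(c-\eps)-m\log d\qquad\text{for all }\cm\in\conv\fri^{\otimes L}.\]
Letting $t\to\infty$ and then $\eps\to0$ in Theorem \ref{thm:capacity} gives $Q(\fri)\ge c/k$. Hence $Q(\fri)\ge I_\infty(\conv\fri)$. For convex $\fri$ this matches the upper bound $Q(\fri)\le Q_{ID}(\fri)=I_\infty(\fri)$.

2. The set $\fri_\cv$ is convex, and the jammer may use the states $\tau^{\otimes l}$. Part 1 and the converse for random codes give $Q_r(\cv)\le Q(\fri_\cv)=Q_{ID}(\fri_\cv)=I_\infty(\fri_\cv)$.

Suppose that $I_c(\rho,\cn^{\otimes k})\ge c>\eps$ on $\fri_\cv$. In each block of $L$ uses, let the sender apply an independent uniformly random permutation, which the receiver undoes. On average each block is then the jammed channel $\mathcal W$ that symmetrizes the jammer's $L$ systems and applies $\cv^{\otimes L}$. Let $\psi'$ be a minimal purification of $\rho'$. By (\ref{eq:pilots}) and Theorem \ref{thm:definetti}, the negative conditional entropy is at least $t(c-\eps)-m\log d$ on the convex set
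\[\frc:=\{(\id\otimes\mathcal W_\sigma)(\psi'):\sigma\in\cs(\lr^{\otimes L})\}.\]
For any jamming state on $n$ blocks, the output of $\psi'^{\otimes n}$ is $\frc$-consistent. Indeed, an event on the other blocks changes only the jammer's state in the given block. Lemma \ref{lem:random} thus supplies reliable random codes at every rate below $(t(c-\eps)-m\log d)/L$. The permutations become part of the shared randomness and do not affect the cost. Let $t\to\infty$ and $\eps\to0$.
\done

\emph{Remark.} In part 1, for a given input constraint, the encoders and error bounds depend only on $\rho$, $c$ and the distance of the rate from $c/k$. In particular, the block length needed for a convex set is independent of the output dimension, also when that dimension is finite. Our proof gives no explicit bound on this block length.

\subsection{The Completion}
We return to arbitrary sets and assume $2\le d=\dim\hr<\infty$. Let $A_\infty$ be the $C^*$-inductive limit of the algebras
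\[A_m:=\cb\big(\kr\otimes(R_0\otimes\kr)^{\otimes m}\big)\]
under the embeddings $a\mapsto a\otimes\idn$. For $\cn\in\fri$, let $\hat\cn\in X(A_\infty,\hr)$ be given on $A_m$ by the channel $\rho\mapsto\cn(\rho)\otimes J_\cn^{\otimes m}$. The \emph{completion} $\hat\fri$ is the closure of $\{\hat\cn:\cn\in\fri\}$ in the compact space $X(A_\infty,\hr)$. The pilots of a single known channel are useless, so the new information in $\hat\fri$ lies in its limit points.
\begin{theorem}\label{thm:completion}
If $2\le\dim\hr<\infty$, then every nonempty $\fri\subset\mathcal C(\hr,\kr)$ satisfies
\[Q(\fri)=\sup_k\frac1k\sup_{\rho\in\cs_k}\min_{\Phi\in\hat\fri}I_c(\rho,\Phi^{\otimes k}).\]
\end{theorem}
\emph{Proof.} \emph{Direct part.} Fix $\rho\in\cs_k$. The minimum exists by lower semicontinuity; call it $c$. By (\ref{eq:avjam}), (\ref{eq:pilots}) and Theorem \ref{thm:capacity}, it suffices to find, for each $\eps>0$, an $m$ with $I_c^{(m)}(\rho,\cm)\ge c-\eps$ on $\conv\fri^{\otimes(k+m)}$.

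Suppose that for each $n$ a finitely supported measure $\mu_n$ on $\fri$ violates this with $m=n$. Regard the $\mu_n$ as measures on $\hat\fri$, and let $\mu$ be their weak$^*$ limit along $\uu$. Apply Lemma \ref{lem:estimate} with $\eta<\eps$ and the dense subalgebra $\bigcup_mA_m$. The POVM lies in some $\cb(R_0)\otimes A_{m'}$, so the result $z$ can be obtained from $j(m'+1)$ pilot pairs.

In the $n$-th counterexample, perform this measurement and distribute the remaining pilot pairs evenly among the $k$ outputs. Fill all further pilot positions with a fixed state. Given $z$, this defines an element of $X(A_\infty^{\otimes k},\hr^{\otimes k})$. On each fixed elementary tensor from $\bigcup_mA_m$ it equals, for large $n$, the conditional mean of $\hat\cn^{\otimes k}$ under $\mu_n$. Hence it tends to $\Psi_z$ along $\uu$ whenever $w_z>0$. By (S1), lower semicontinuity and (\ref{eq:est1}),
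\[c-\eps\ge\sum_zw_zI_c(\rho,\Psi_z)\ge\int I_c(\rho,\Phi^{\otimes k})\,d\mu-\eta\ge c-\eta,\]
a contradiction.

\emph{Converse.} Consider a $(k,\kappa)$-code of cost less than $E$ with fidelity at least $1-\eps$ on $\fri$. Let $\Phi\in\hat\fri$ be the limit of a net $\hat\cn_\alpha$. Let $B$ be the inductive limit of the algebras $\cb(\kr^{\otimes k}\otimes(R_0\otimes\kr)^{\otimes m})$. Along a subnet, the channels $\cn_\alpha^{\otimes k}$ with infinitely many pilots $J_{\cn_\alpha}$ converge to some $\Psi\in X(B,\hr^{\otimes k})$. The code has fidelity at least $1-\eps$ on $\Psi$, because its recovery operation does not depend on $\alpha$. So (\ref{eq:fano}) holds for $\Psi$.

Dividing the pilots into $k$ infinite groups embeds $A_\infty^{\otimes k}$ into $B$, and $\Psi$ restricts to $\Phi^{\otimes k}$. The algebra $B$ may be larger, but we show that it carries no more coherent information. Feed $\phi^{\otimes k}$ into $\Psi$, with references $R_1,\ldots,R_k$. For fixed $i$, the other $k-1$ outputs together with their references can be relabeled as pilot pairs. This identifies the joint state with $J_\Phi$. By (S1) and (S2),
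\[I_c(\pi^{\otimes k},\Psi)\le\sum_{i=1}^k-S\big(R_i\,\big|\,(R_j)_{j\ne i}B\big)=kI_c(\pi,\Phi).\]
For any $\rho\in\cs(\hr^{\otimes k})$, Lemma \ref{lem:split} now gives
\[\theta I_c(\rho,\Psi)=I_c(\pi^{\otimes k},\Psi)-\Gamma(\Psi)\le kI_c(\pi,\Phi)-\Gamma(\Phi^{\otimes k})\le\theta I_c(\rho,\Phi^{\otimes k}).\]
Thus (\ref{eq:fano}) holds for $\Phi^{\otimes k}$, for every $\Phi\in\hat\fri$ and with the same ensemble $(q_x,\rho_x)$. Form $\rho=\bigotimes_x\rho_x^{\otimes t_x}\in\cs_{kt}$ as in the converse to Theorem \ref{thm:capacity}. By (S2),
\[\min_{\Phi\in\hat\fri}I_c(\rho,\Phi^{\otimes kt})\ge t\big((1-2\eps)\log\kappa-2\big).\]
Dividing by $kt$ shows that no achievable rate exceeds the stated formula.
\done

\end{document}
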